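# Converses of the refined Jensen and Gaussian correlation inequalities in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a random element of a separable Hilbert space whose law has an $L^p$ density, $p>1$, with respect to an infinite-dimensional log-concave probability measure. We prove that the refined Jensen inequality

$$\mathbb E(f\,|X\in B)\le \mathbb Ef$$

holds for all Lipschitz convex $f$ and all closed bounded convex $B$ with $\mathbb E(X\,|X\in B)=\mathbb EX$ if and only if $X$ is Gaussian. The same is true of the correlation inequality $P(B\cap C)\ge P(B)P(C)$ for two such sets. These are converses of theorems of Hargé and of Nakamura and Tsuji. They also hold for infinite orthogonal series whose independent standardized coefficients have uniformly bounded densities and moments. We further show that an atomless, square integrable law not carried by a line is Gaussian if and only if no truncation to a half-space increases the variance of a linear functional. The empirical version of this criterion gives an affine invariant test of multivariate normality.

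*Key words:* Jensen's inequality, convex order, Gaussian correlation inequality, characterization of normality, log-concave measure, empirical measure.

*MSC:* 60E15, 62E10, 60B11

## 1 Introduction

Jensen's inequality compares a distribution with the point mass at its barycenter. It is natural to ask what lies between the two, and in particular whether conditioning on a convex set makes a distribution less dispersed.

On the real line it does. If $B\subset A$ are intervals with $\mathbb E(X|A)=\mathbb E(X|B)$, the cut criterion of Karlin and Novikoff (1963) gives, for every law and every convex $f$,

$$\mathbb E(f\,|B)\le \mathbb E(f\,|A).\tag{1.1}$$

Leorato (2009) stated (1.1) for closed bounded convex subsets of a Hilbert space $\mathfrak X$. That statement fails in the plane, even for Gaussian laws (Example 1). For Gaussian laws, however, Hargé (2004) proved the case $A=\mathfrak X$:

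$$\mathbb E(f\,|B)\le \mathbb Ef\qquad\text{whenever }\mathbb E(X|B)=\mathbb EX.\tag{1.2}$$

So the refined inequality is a property of the law, and the problem is to find the laws that have it.

In this paper we solve the problem for a large class of infinite-dimensional laws, which we call regular. The class contains every law with an $L^p$ density, $p>1$, with respect to an infinite-dimensional log-concave measure. Our main result (Theorem 5) says that a regular law satisfies (1.2) only if it is Gaussian. It follows that no regular law satisfies (1.1) for all nested pairs.

The theorem also characterizes Gaussian laws, among the regular ones, by the inequality

$$P(B\cap C)\ge P(B)P(C)\qquad\text{whenever }\mathbb E(X|B)=\mathbb E(X|C)=\mathbb EX,\tag{1.3}$$

where $B$ and $C$ are convex. For Gaussian laws, (1.3) is due to Royen (2014) for symmetric sets. Nakamura and Tsuji (2025) proved it in general, answering a question of Szarek and Werner (1999).

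Earlier work has sought to extend these inequalities beyond the Gaussian case. Eskenazis *et al.* (2018) proved (1.3) for symmetric sets under products of Gaussian scale mixtures, such as the Laplace law. For the same laws and sets, see Barthe and Klartag (2020) for the covariance form of (1.2), and Bonnefont *et al.* (2023) for general convex $f$. Infinite Laplace products are regular. Hence both converses are false if only symmetric sets are tested, and the symmetry in these extensions cannot be weakened to equality of barycenters in infinite dimension. We know of no earlier converse to (1.2) or (1.3).

The proof has three steps. We first find linear functionals that behave like independent normal variables, in the spirit of Diaconis and Freedman (1984) and Hall and Li (1993). These allow us to imitate a log-concave weight by a convex set with exactly the right barycenter. Next, a tail argument shows that Stein's identity must hold for every smoothed log-concave weight of one functional that preserves the barycenter. Finally, a variational argument supplies enough such weights to determine all the moments.

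Section 2 treats an easier variant, in which the barycenter may move. There two dimensions suffice and no regularity beyond the absence of atoms is needed. Section 3 proves the main result. Section 4 studies an empirical version of the variant, and Section 5 gives applications. We do not classify the laws satisfying (1.2) or (1.3) in a fixed finite dimension $d\ge2$.

Throughout, $\mathfrak X$ is real and separable, $P$ is the law of $X$, and $\mathbb E\|X\|^2<\infty$. We translate so that $\mathbb EX=0$. We write $H_0$ for the continuous linear functionals, $H$ for their closure in $L^2(P)$, and $\Pi$ for the orthogonal projection onto $H$. Thus $\mathbb E(X|B)=\mathbb EX$ means $\Pi 1_B=0$. The norm of $L^p(P)$ is $\|\cdot\|_p$, and $Y$ is a standard normal variable or vector independent of everything else.

## 2 Conditioning in the plane

**Example 1** *Let $P$ be uniform on $A=\{|x_1|+|x_2|\le1\}$, and let $B=A\cap\{|x_2|\le 1/2\}$. Both barycenters are $0$, but*

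$$\mathbb E(x_1^2|B)=\tfrac5{24}>\tfrac16=\mathbb E(x_1^2|A).$$

*Now let $X$ be Gaussian and let $\xi_1,\xi_2\in H_0$ be orthonormal. For small $r$, the sets $\{(\xi_1,\xi_2)\in rA\}$ and $\{(\xi_1,\xi_2)\in rB\}$ violate (1.1) with $f=\xi_1^2$. They still do so after intersection with a large ball centered at $0$.*

The positive result for Gaussian laws is the following.

**Theorem 1 (Hargé, 2004)** *Let $X$ be a centered Gaussian vector in $\mathbb R^n$, let $B$ be convex with $P(B)>0$, and let $f$ be convex. Then*

$$\mathbb E\big(f(X-\mathbb E(X|B))\,\big|B\big)\le\mathbb Ef(X).\tag{2.1}$$

This extends to closed convex $B\subset\mathfrak X$. Write $B$ as a decreasing limit of finite intersections of half-spaces, and compose a Lipschitz convex $f$ with finite rank projections. Continuous convex functions follow by monotone approximation.

In the converse, only half-spaces and quadratic functions are needed.

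**Theorem 2** *Suppose that $P$ has no atoms and is not carried by a line. The following statements are equivalent.*

*(i) $X$ is Gaussian.*

*(ii) Inequality (2.1) holds for all continuous convex $f$ and all closed convex $B$ with $P(B)>0$.*

*(iii) $\operatorname{Var}(\ell\,|S)\le\operatorname{Var}(\ell)$ for all $\ell\in H_0$ and all closed half-spaces $S$ with $P(S)>0$.*

**Proof** Only (iii) $\Rightarrow$ (i) remains. Let $\xi,\eta\in H_0$ be orthonormal, and suppose first that $\xi$ has a continuous distribution function. Put $Z=(\xi,\eta)^\top$, $S=\{\xi\ge t\}$, $p=P(S)$, and

$$m=\mathbb E(Z1_S),\qquad M=\mathbb E\big((ZZ^\top-I)1_S\big).$$

If $0<p<1$, then (iii), applied to $S$ and to the opposite half-space, gives the matrix inequalities

$$-\frac{mm^\top}{1-p}\le M\le\frac{mm^\top}{p}.$$

When $m_2=0$ they force $M_{22}=0$. The nonnegative matrix $mm^\top/p-M$ then has a zero diagonal entry, so $M_{12}=0$ too. The same conclusions are trivial for $p\in\{0,1\}$.

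Consider

$$u(t)=\mathbb E\big(\eta(\xi-t)_+\big)=M_{12}-tm_2.$$

This function is $C^1$, with $u'=-m_2$. It vanishes at $\pm\infty$, because $\mathbb E\eta=\mathbb E\xi\eta=0$. By the previous paragraph it also vanishes at each of its critical points. Therefore $u\equiv0$, and $m_2=M_{22}=0$ for all $t$. This means that $\mathbb E(\eta|\xi)=0$ and $\mathbb E(\eta^2|\xi)=1$, so

$$\mathbb E(\eta e^{is\xi})=0,\qquad\mathbb E\big((\eta^2-1)e^{is\xi}\big)=0\qquad(s\in\mathbb R).\tag{2.2}$$

Functionals with a continuous distribution function are dense in $H_0$. Indeed, let $X'$ be an independent copy of $X$ and let $a$ be an independent Gaussian element with full support. Then $\langle a,X-X'\rangle\ne0$ almost surely, and Fubini's theorem applies. So (2.2) holds for all orthonormal pairs.

The last step is classical (see Kelker, 1970, and Eaton, 1986). By the first identity in (2.2), the characteristic function of an orthonormal pair is radial, say $\psi(|s|)$. The second identity reads $\psi'(r)/r=-\psi(r)$. Hence $\psi(r)=e^{-r^2/2}$. $\square$

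**Remark 1** *Two dimensions are needed, since every log-concave law on the line satisfies (iii) (see Eldan and Klartag, 2011, Lemma 2.5). The proof uses a half-space together with its complement. Nothing similar is available for (1.2): the sets there contain the barycenter, and their complements need not be convex.*

## 3 Laws on a Hilbert space

**Definition 1** *The law $P$ is regular if $\dim H=\infty$ and the following conditions hold.*

*(R1) $\sup\{\|\ell\|_p:\ell\in H,\ \|\ell\|_2=1\}<\infty$ for every $p<\infty$.*

*(R2) $\sup\{P(|\ell|\le t):\ell\in H,\ \|\ell\|_2=1\}\to0$ as $t\to0$.*

*(R3) $\sup\operatorname{Var}\big(n^{-1}\sum_{i\le n}\ell_i^2\big)\to0$ as $n\to\infty$, where the supremum is over orthonormal $\ell_1,\dots,\ell_n\in H$.*

*A set $B$ is admissible if it is closed, bounded and convex, $P(B)>0$, and $\Pi1_B=0$.*

We shall use two further results from the literature.

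**Theorem 3 (Nakamura and Tsuji, 2025)** *If $\gamma$ is the standard Gaussian measure on $\mathbb R^n$ and $B,C$ are convex sets with $\int_Bx\,d\gamma=\int_Cx\,d\gamma=0$, then $\gamma(B\cap C)\ge\gamma(B)\gamma(C)$.*

**Theorem 4 (Klartag, 2007)** *As $n\to\infty$, $|Z|/\sqrt n\to1$ in probability, uniformly over centered log-concave vectors $Z$ in $\mathbb R^n$ with identity covariance.*

Condition (R3) extends to families $a_1,\dots,a_n\in H$ whose Gram matrix is at most $I$. After a rotation,

$$\sum a_i^2=\sum\lambda_i\ell_i^2=\int_0^1\sum_{\lambda_i>t}\ell_i^2\,dt,\tag{3.1}$$

with orthonormal $\ell_i$ and $0\le\lambda_i\le1$. So the standard deviation of this sum is $o(n)$, uniformly over such families.

**Proposition 1** *$P$ is regular in each of the following cases.*

*(a) $dP/dQ\in L^p(Q)$ for some $p>1$, where $Q$ is a log-concave probability measure not carried by a finite-dimensional affine subspace.*

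*(b) $X=\sum_{k\ge1}\sigma_k\xi_ke_k$, where the $e_k$ are orthonormal, $\sigma_k>0$, and the $\xi_k$ are independent, centered and of variance one, with uniformly bounded densities and uniformly bounded moments of each order.*

**Proof** (a) For affine functionals $a$ of norm one in $L^2(Q)$, all moments are uniformly bounded and $Q(|a|\le t)\to0$ uniformly as $t\to0$. These are standard properties of log-concave laws on the line. Hölder's inequality transfers both to $P$. In particular, the norms of $L^2(P)$ and $L^2(Q)$ are equivalent on affine functionals. This gives $\dim H=\infty$, (R1) and (R2).

If $\ell_1,\dots,\ell_n\in H_0$ are orthonormal for $P$, their mean vector and covariance matrix under $Q$ have bounded norms. By Theorem 4, the moment bounds and (3.1), the $Q$-variance of $n^{-1}\sum\ell_i^2$ tends to zero uniformly. Its higher moments are bounded, so Hölder's inequality gives (R3).

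(b) Condition (R1) is the Marcinkiewicz–Zygmund inequality. Normalized linear combinations of the $\xi_k$ have uniformly bounded densities (Rudelson and Vershynin, 2015), which gives (R2). Finally, $\sum\ell_i^2$ is the quadratic form in the $\xi_k$ of a projection of rank $n$, so its variance is $O(n)$. $\square$

**Theorem 5** *Let $P$ be regular. The following statements are equivalent.*

*(i) $X$ is Gaussian.*

*(ii) $\mathbb E(f\,|B)\le\mathbb Ef$ for every admissible $B$ and every Lipschitz convex $f$.*

*(iii) $P(B\cap C)\ge P(B)P(C)$ for all admissible $B$ and $C$.*

In the lemmas below, $P$ is regular. The first lemma lets us replace an independent normal vector by linear functionals of $X$, while controlling barycenters in all directions at once. For a function $F$ on $\mathfrak X\times\mathbb R^d$, put $\bar F(x)=\mathbb EF(x,Y)$.

**Lemma 1** *Given $\varepsilon>0$ and finitely many bounded Borel functions on $\mathfrak X\times\mathbb R^d$, there is $\zeta\in H_0^d$, with $\|\zeta_j\|_2\le2$, such that each of these functions $F$ satisfies*

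$$|\mathbb EF(X,\zeta)-\mathbb EF(X,Y)|\le\varepsilon,\tag{3.2}$$

$$\Big\|\Pi F(X,\zeta)-\Pi\bar F-\sum_j\mathbb E\big(Y_jF(X,Y)\big)\zeta_j\Big\|_2\le\varepsilon.\tag{3.3}$$

**Proof** Fix an orthonormal sequence $\ell_i\in H_0$. Let $|V|\le1$ and $\mathbb EV=0$. The Gram matrix of the functionals $b_i=\Pi(V\ell_i)$ is at most $I$. By (3.1) and polarization,

$$\frac1n\sum_{i\le n}\|\Pi(V\ell_i)\|_2^2=\operatorname{Cov}\Big(V,\frac1n\sum_{i\le n}\ell_ib_i\Big)\le\varepsilon_n,\tag{3.4}$$

where $\varepsilon_n\to0$ does not depend on $V$.

Take $\zeta=n^{-1/2}\sum_{i\le n}\theta_i\ell_i$, with independent standard normal vectors $\theta_i\in\mathbb R^d$. Then $\|\zeta_j\|_2\to1$ in probability. We show that the left sides of (3.2) and (3.3) tend to zero in mean square with respect to $\theta$.

Given $X$, the vector $\zeta$ has the law of $R_nY$, where $R_n^2=n^{-1}\sum\ell_i^2\to1$ in probability. So, when $\theta$ is averaged out, the law of $(X,\zeta)$ converges in total variation to that of $(X,Y)$. By approximation in $L^2$ of the latter law, it suffices to treat $F(x,y)=U(x)G(y)$, with $U$ bounded and $G\in C_c^\infty$.

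As a function of $\theta$, $\mathbb E(UG(\zeta))$ has mean tending to $\mathbb EU\,\mathbb EG(Y)$. By Bessel's inequality its squared gradient is

$$\frac1n\sum_{i,j}\big[\mathbb E(U\partial_jG(\zeta)\ell_i)\big]^2=O(1/n).$$

The Gaussian Poincaré inequality proves the claim for (3.2).

Next put $\alpha_j=\mathbb E(Y_jF(X,Y))=\mathbb EU\,\mathbb E\partial_jG(Y)$ and

$$\Xi(\theta)=\Pi(UG(\zeta))-\sum_j\alpha_j\zeta_j.$$

The mean of $\Xi$ tends to $\Pi\bar F$. Its partial derivatives are $n^{-1/2}\Pi\big((U\partial_jG(\zeta)-\alpha_j)\ell_i\big)$. By (3.4), their squared norms add up to at most

$$C\varepsilon_n+2\sum_j\big[\mathbb E(U\partial_jG(\zeta))-\alpha_j\big]^2.$$

This tends to zero in mean by the case already proved. The Poincaré inequality for $H$-valued functions completes the proof. $\square$

From now on let $w(t)=\Pr\{|Y|\le t\}$. This function is nondecreasing, log-concave and 1-Lipschitz, and it vanishes for $t\le0$. The next three lemmas produce admissible sets.

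**Lemma 2** *For each $\delta>0$ there are $L,\eta>0$ with the following property. If $u\ge0$, $\mathbb Eu\ge\delta$, $\|u\|_2\le1$ and $\|\Pi u\|_2\le\eta$, then some $\ell\in H$ satisfies*

$$\Pi\big(u\,w(L+\ell)\big)=0,\qquad\|1-w(L+\ell)\|_4\le\delta.$$

*The same constants work when $H$ is replaced by a closed subspace.*

**Proof** By Chebyshev's inequality, choose $L\ge1$ so that the second assertion holds whenever $\|\ell\|_2\le1$. Define

$$W_L(t)=\int_0^t\big(w(L+s)-w(L)\big)\,ds,\qquad J(\ell)=\mathbb E\big(u\,W_L(\ell)\big)+w(L)\,\mathbb E(u\ell).$$

The functional $J$ is convex and continuous, $J(0)=0$, and its gradient is $\Pi(u\,w(L+\ell))$.

By (R2) there is $t_0>0$ with $P(|\ell|<t_0)\le\delta^2/4$ for all unit $\ell$. Then $\mathbb E(u1_{\{|\ell|\ge t_0\}})\ge\delta/2$. Also $W_L\ge0$, and $W_L(t)\ge c>0$ for $|t|\ge t_0$. Hence $J\ge c\delta/2-\eta>0$ on the unit sphere if $\eta$ is small. The minimum of $J$ on the unit ball is therefore attained in the interior, where the gradient vanishes. $\square$

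**Lemma 3** *For each $\delta>0$ there is $\eta>0$ such that every closed convex $B$ with $P(B)\ge2\delta$ and $\|\Pi1_B\|_2\le\eta$ contains an admissible $B'$ with $P(B\setminus B')\le\delta$.*

**Proof** Let $L_j$ and $\eta_j\le1/j$ be given by Lemma 2 for $\delta_j=2^{-j-1}\delta$, $j\ge1$. Put $\eta=\eta_1$ and $B_1=B$.

Suppose that $P(B_j)\ge\delta$ and $\|\Pi1_{B_j}\|_2\le\eta_j$. Apply Lemma 2 to $1_{B_j}$, and approximate the resulting $\ell$ by $\ell'\in H_0$. Apply Lemma 1 to

$$F(x,y)=1_{B_j}(x)\,1\{|y|\le L_j+\ell'(x)\}.$$

As $F$ is even in $y$, the sum in (3.3) vanishes. Let $B_{j+1}$ be the intersection of $B_j$, of $\{|\zeta|\le L_j+\ell'\}$ and of a large closed ball. With sufficiently accurate choices,

$$P(B_j\setminus B_{j+1})\le2\delta_j,\qquad\|\Pi1_{B_{j+1}}\|_2\le\eta_{j+1}.$$

Since $\sum2\delta_j=\delta$, the construction continues indefinitely, and $B'=\bigcap B_j$ has the required properties. $\square$

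**Lemma 4** *Let $v=\prod_{j\le d}w(\omega_j+\ell_j)$, where the $\omega_j:\mathfrak X\to[-\infty,\infty)$ are concave and upper semicontinuous and $\ell_j\in H$. Suppose that $\mathbb Ev>0$ and $\Pi v=0$. For every $f\in L^2(P)$ there are admissible sets $B_k$ with $P(B_k)\to\mathbb Ev$ and $\mathbb E(f1_{B_k})\to\mathbb E(fv)$.*

**Proof** Approximate each $\ell_j$ by $\ell_j'\in H_0$, and $f$ by a bounded function $f'$. Apply Lemma 1 to $F(x,y)=\prod_j1\{|y_j|\le\omega_j(x)+\ell_j'(x)\}$ and to $f'F$. The set

$$B=\{|\zeta_j|\le\omega_j+\ell_j'\text{ for all }j\}$$

is closed and convex. The quantities $P(B)-\mathbb Ev$, $\mathbb E(f1_B)-\mathbb E(fv)$ and $\|\Pi1_B\|_2$ can be made arbitrarily small. Now use Lemma 3. $\square$

We can now pass from sets to weights that preserve the barycenter only approximately.

**Lemma 5** *Assume (ii) of Theorem 5. Let $u_k$ be bounded continuous log-concave functions with*

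$$\liminf\mathbb Eu_k>0,\qquad\sup\|u_k\|_2<\infty,\qquad\|\Pi u_k\|_2\to0.$$

*Let $f_k$ be Lipschitz convex functions with $\sup\|f_k\|_4<\infty$. Then $\limsup\operatorname{Cov}(f_k,u_k)\le0$.*

**Proof** Put $c=w'(1)/w(1)$. By log-concavity of $w$, the functions

$$w(1)^{-N}\,w\Big(1+\frac{\log u_k}{cN}\Big)^N$$

are at most $u_k$, and they converge pointwise to $u_k$ as $N\to\infty$. We may therefore assume that each $u_k$ is a constant multiple of a power of $w(\omega_k)$, with $\omega_k$ concave and upper semicontinuous. We may also assume $\|u_k\|_2\le1$.

Fix a small $\delta>0$. For large $k$, Lemma 2 gives $v_k=u_kw(L+\ell_k)$ with $\Pi v_k=0$ and $\mathbb Ev_k>0$. Lemma 4 and (ii) yield $\operatorname{Cov}(f_k,v_k)\le0$. By Hölder's inequality, $\operatorname{Cov}(f_k,u_k-v_k)\le2\delta\|f_k\|_4$. Let $\delta\to0$. $\square$

For a centered normal variable $\xi$, Stein's identity $\mathbb E(\xi h(\xi))=\mathbb E\xi^2\,\mathbb Eh'(\xi)$ shows that a weight which preserves the mean has $\mathbb Eh'(\xi)=0$. The central step is to recover this property from (ii).

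**Lemma 6** *Assume (ii) of Theorem 5. Let $\tilde h\not\equiv0$ be a continuous log-concave function with compact support in $\mathbb R$, and put $h(x)=\mathbb E\tilde h(x-Y)$. If $\xi_k\in H$, $1/2\le\|\xi_k\|_2\le2$ and $\|\Pi h(\xi_k)\|_2\to0$, then $\mathbb Eh'(\xi_k)\to0$.*

**Proof** As $h$ and $h'$ are Lipschitz, we may take $\xi_k\in H_0$. Passing to a subsequence, let $\xi_k$ converge in law to $\xi$. By (R1), $\xi$ is not constant. Since $h>0$, we can define

$$\beta=\frac{\mathbb Eh'(\xi)}{\mathbb Eh(\xi)},\qquad g(x,y)=\tilde h(x+\beta-y)\,e^{\beta y-\beta^2/2}.$$

We must show that $\beta=0$.

The function $g$ is log-concave, and a Gaussian change of variables gives

$$\mathbb E\big(e^{tY}g(x,Y)\big)=e^{t^2/2+\beta t}\,h(x-t).\tag{3.5}$$

In particular, $\mathbb Eg(x,Y)=h(x)$ and $\mathbb E(Yg(x,Y))=\beta h(x)-h'(x)$. Our choice of $\beta$ thus ensures that $\mathbb E(Yg(\xi_k,Y))\to0$.

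Let $g_k=\min(g,k)$. Since $g(x,y)\le Ce^{\beta y}$, we have $\sup_x\mathbb E(g-g_k)^2(x,Y)\to0$. Apply Lemma 1 with $\varepsilon=1/k$ to $g_k(\xi_k,y)$, to its square, and to $q_i(\xi_k,y)$ for $i\le k$, where $(q_i)$ is dense in $C_c(\mathbb R^2)$. We obtain $\zeta_k\in H_0$ such that $(\xi_k,\zeta_k)$ converges in law to $(\xi,Y)$ and $u_k=g_k(\xi_k,\zeta_k)$ satisfies the hypotheses of Lemma 5.

Let $f$ be Lipschitz and convex on $\mathbb R^2$. By (R1), $f(\xi_k,\zeta_k)$ is bounded in $L^4$, so its product with $u_k$ is uniformly integrable. Lemma 5 gives

$$\mathbb E\big(f(\xi,Y)g(\xi,Y)\big)\le\mathbb Ef(\xi,Y)\,\mathbb Eh(\xi).$$

By monotone convergence this also holds for $f(x,y)=e^{sx+ty}$. With $M(s)=\mathbb Ee^{s\xi}\in(0,\infty]$, formula (3.5) turns it into

$$e^{\beta t}\,\mathbb E\big(e^{s\xi}h(\xi-t)\big)\le M(s)\,\mathbb Eh(\xi)\qquad(s,t\in\mathbb R).\tag{3.6}$$

Suppose that $\beta>0$; the case $\beta<0$ follows by reflection. We first show that $\xi$ is bounded above. As $h$ is bounded away from zero on $[0,1]$, (3.6) gives

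$$\mathbb E\big(e^{s\xi}1_{\{j\le\xi<j+1\}}\big)\le Ce^{-\beta j}M(s)\qquad(s\ge0,\ j=0,1,\dots),$$

with $C$ independent of $s$ and $j$. Hence $M(s)<\infty$ implies $M(s+\beta/2)<\infty$. Starting from $s=0$, we find that $M(s)$ is finite for all $s\ge0$. Choose $j_0\ge0$ with $C\sum_{j\ge j_0}e^{-\beta j}\le1/2$. Then $M(s)\le2e^{sj_0}$ for all $s\ge0$, so $\xi\le j_0$ almost surely.

Let $a$ be the essential supremum of $\xi$. Since $h$ has Gaussian decay, $e^{-\beta x}h(x)$ attains its maximum $K$ at some point $x_0$. Put $t=a-x_0$ in (3.6), divide by $M(s)$, and let $s\to\infty$. The tilted law of $\xi$ concentrates at $a$, and we get

$$Ke^{\beta a}\le\mathbb Eh(\xi)\le K\,\mathbb Ee^{\beta\xi}<Ke^{\beta a}.$$

This contradiction shows that $\beta=0$. $\square$

The hypothesis of Lemma 6 requires the barycenter to vanish, asymptotically, in every direction. We meet it by choosing $\xi_k$ nearly extremal for a suitable functional.

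**Lemma 7** *Assume (ii) of Theorem 5. Let $\phi$ be a convex polynomial of degree $n\ge2$, let $q(x)=\mathbb E\phi(x-Y)$, and let $\Phi(x)=\int_0^xq$. For each $\sigma\in\{-1,1\}$ there are unit vectors $\xi_k\in H$ such that*

$$\sigma\mathbb E\Phi(\xi_k)\to\sup_{\|\xi\|_2=1}\sigma\mathbb E\Phi(\xi),\qquad\mathbb E\big(\xi_kq(\xi_k)-q'(\xi_k)\big)\to0.$$

**Proof** For $T\ge1$ put

$$\chi(x)=\min\{1,(T+1-|x|)_+\},\qquad\tilde a=\chi\phi+T^{n+1}(1-\chi),\qquad\tilde b(x)=x\chi(x).$$

Let $a,b$ be the convolutions of $\tilde a,\tilde b$ with the standard normal density, and let $\mathsf A,\mathsf B$ be their primitives vanishing at $0$. We have

$$|\tilde a(x)-\phi(x)|+|\tilde b(x)-x|\le C(1+|x|)^{n+2}/T.$$

Hence $\mathsf A-\Phi$ and $\mathsf B-x^2/2$, together with their first two derivatives, are bounded by $C(1+|x|)^{n+3}/T$. By (R1), replacing $\mathsf A,\mathsf B$ by $\Phi,x^2/2$ changes each expectation below by $O(1/T)$, uniformly for $\|\xi\|_2\le2$.

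On this ball consider the $C^1$ functional

$$\Gamma(\xi)=\sigma\mathbb E\mathsf A(\xi)-\Lambda\big(2\mathbb E\mathsf B(\xi)-1\big)^2.$$

Fix $\Lambda$ large, and then $T$ large in terms of $\Lambda$. Every point at which $\Gamma$ is within $1$ of its supremum satisfies $\|\xi\|_2^2=1+O(\Lambda^{-1/2})$, and so is interior. The variational principle of Ekeland (1974) then gives a maximizing sequence $\xi_k$ along which the gradient of $\Gamma$ tends to zero. That is,

$$\Pi\big(a(\xi_k)-\lambda_kb(\xi_k)\big)\to0,\qquad\lambda_k=4\sigma\Lambda\big(2\mathbb E\mathsf B(\xi_k)-1\big).\tag{3.20}$$

Here $|\lambda_k|\le4\Lambda$, so we may assume that $\lambda_k\to\lambda$. Put

$$\tilde h=1-T^{-n-1}(\tilde a-\lambda\tilde b)=\chi(x)\big\{1-T^{-n-1}(\phi(x)-\lambda x)\big\}.$$

For large $T$, the expression in braces is positive and concave on the support of $\chi$. So $\tilde h$ is log-concave, and Lemma 6 applies by (3.20). It gives $\mathbb E(a'-\lambda b')(\xi_k)\to0$. Taking the inner product of (3.20) with $\xi_k$ gives $\mathbb E\big(\xi_k(a-\lambda b)(\xi_k)\big)\to0$. Thus

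$$\mathbb Eq'(\xi_k)=\lambda+O(\Lambda/T)+o(1),\qquad\mathbb E\big(\xi_kq(\xi_k)\big)=\lambda\|\xi_k\|_2^2+O(\Lambda/T)+o(1).$$

Eliminating $\lambda$, we obtain

$$\mathbb E\big(\xi_kq(\xi_k)\big)-\|\xi_k\|_2^2\,\mathbb Eq'(\xi_k)=O(\Lambda/T)+o(1).$$

Comparing $\Gamma(\xi_k)$ with the values of $\Gamma$ on the unit sphere also gives

$$\sigma\mathbb E\Phi(\xi_k)\ge\sup_{\|\xi\|_2=1}\sigma\mathbb E\Phi(\xi)-O(\Lambda/T)-o(1).$$

Choose $\Lambda$, $T$ and $k$ large, in this order, and normalize $\xi_k$. By (R1), the normalization changes the relevant moments by $O(\Lambda^{-1/2})$. $\square$

**Proof of Theorem 5**

(ii) $\Rightarrow$ (i). For unit $\xi\in H$ let $D_j(\xi)=\mathbb E\xi^j-\mathbb EY^j$. Then $D_0=D_1=0$. Let $n\ge2$ be even, and suppose that $D_j\equiv0$ for all $j<n$. We use the identity $\mathbb E(Yq(Y)-q'(Y))=0$.

First take $\phi(x)=x^n$. Then $q$ is even, and

$$\mathbb E\Phi(\xi)=\mathbb E\Phi(Y)+\frac{D_{n+1}(\xi)}{n+1},\qquad\mathbb E\big(\xi q(\xi)-q'(\xi)\big)=D_{n+1}(\xi).$$

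By Lemma 7, the supremum and the infimum of $D_{n+1}$ are both zero.

Next take $\phi(x)=(x+1)^n$. Then $q(x)=x^n+nx^{n-1}+\cdots$, and

$$\mathbb E\Phi(\xi)=\mathbb E\Phi(Y)+D_n(\xi),\qquad\mathbb E\big(\xi q(\xi)-q'(\xi)\big)=nD_n(\xi).$$

So $D_n\equiv0$ as well. By induction, every unit $\xi\in H$ has the moments of $Y$, and is therefore standard normal.

(iii) $\Rightarrow$ (ii). Fix an admissible $B$ and a Lipschitz convex $f$. For small $\varepsilon>0$ consider the convex functional $J(\ell)=\mathbb EW_1(\ell-\varepsilon f)$, with $W_1$ as in the proof of Lemma 2. We have

$$c\min(t^2,1)\le W_1(t)\le t^2/2,$$

so $J(0)\le\varepsilon^2\|f\|_2^2/2$.

By (R2) and Chebyshev's inequality there is $t_0>0$ such that, for large $K$ and $\|\ell\|_2=K\varepsilon$, we have $|\ell-\varepsilon f|\ge t_0K\varepsilon$ with probability at least $1/2$. For a sufficiently large fixed $K$ and all small $\varepsilon$, it follows that $J>J(0)$ on this sphere. Hence $J$ has a critical point $\ell_\varepsilon$ with $\|\ell_\varepsilon\|_2<K\varepsilon$. This means that $v=w(1-\varepsilon f+\ell_\varepsilon)$ satisfies $\Pi v=0$.

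Lemma 4 and (iii) give $\operatorname{Cov}(1_B,v)\ge0$. Now

$$|w(1+t)-w(1)-w'(1)t|\le Ct^2,$$

and $\operatorname{Cov}(1_B,\ell_\varepsilon)=0$ because $B$ is admissible. Therefore

$$0\le-\varepsilon w'(1)\operatorname{Cov}(1_B,f)+O(\varepsilon^2).$$

Letting $\varepsilon\to0$ gives $\operatorname{Cov}(1_B,f)\le0$, which is (ii).

(i) $\Rightarrow$ (iii). Let $B_k\downarrow B$ and $C_k\downarrow C$ be finite intersections of closed half-spaces, defined by functionals in a finite-dimensional space $H_k\subset H_0$. Let $\zeta\in H_0$ be a unit vector orthogonal to $H_k$, and hence independent of $H_k$.

Fix a small $\delta>0$. Since $\Pi1_{B_k}\to0$, Lemma 2 in $H_k$ gives, for large $k$, an $\ell\in H_k$ such that $B_k\cap\{|\zeta|\le L+\ell\}$ has barycenter zero and probability at least $P(B_k)-\delta$. Do the same for $C_k$. Theorem 3 applies to the two resulting sets. Let $k\to\infty$ and then $\delta\to0$. $\square$

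**Corollary 1** *No regular law satisfies (1.1) for all continuous convex $f$ and all closed bounded convex sets $B\subset A$ of positive probability with the same barycenter.*

**Proof** Suppose that $P$ does, and let $B$ be admissible. By Lemma 3 there are admissible sets $A_k$ with $P(A_k)\to1$. Then $\Pi1_{A_k\cap B}\to0$, so the same lemma gives, for large $k$, admissible sets $B_k\subset A_k\cap B$ with $P(B\setminus B_k)\to0$. Apply (1.1) to $B_k\subset A_k$ and pass to the limit. This gives (ii) of Theorem 5, so $X$ is Gaussian. That contradicts Example 1. $\square$

**Remark 2** *Some regularity is necessary. It is not enough that every nonzero continuous linear functional have a density, which is the notion of absolute continuity in Leorato (2009). Take $X=\sum_{k\ge1}2^{-k}\cos(k\pi U)e_k$, with $(e_k)$ an orthonormal basis and $U$ uniform on $[0,1]$. Each such functional is a nonconstant analytic function of $U$, and so has a density. Since the cosines and the constants form a complete system, every admissible set has probability one. Thus (ii) and (iii) hold trivially. We do not know whether (R3) alone can be omitted from Theorem 5.*

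## 4 The half-space inequality for empirical measures

In this section $\mathfrak X=\mathbb R^d$ with $d\ge2$. For a law $P$ with nonsingular covariance, define

$$\Delta(P)=\sup_{S,\ell}P(S)\Big\{\frac{\operatorname{Var}(\ell\,|S)}{\operatorname{Var}(\ell)}-1\Big\}.$$

The supremum is over closed half-spaces $S$ and nonzero linear functionals $\ell$, and the expression is taken to be $0$ when $P(S)=0$. This quantity is nonnegative and invariant under invertible affine maps. By Theorem 2, an atomless $P$ is normal if and only if $\Delta(P)=0$.

Let $\hat P_n$ be the empirical measure of $n$ independent observations from $P$. Put $\hat\Delta_n=\Delta(\hat P_n)$, with value $0$ if the sample covariance is singular.

**Theorem 6** *If $P$ has finite second moments and nonsingular covariance, then $\hat\Delta_n\to\Delta(P)$ almost surely.*

**Proof** Restrict $\ell$ to Euclidean norm one. The sample covariance converges, and

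$$P(S)\operatorname{Var}(\ell\,|S)=\int_S\ell^2dP-\frac1{P(S)}\Big(\int_S\ell\,dP\Big)^2.\tag{4.1}$$

Half-spaces form a Vapnik–Červonenkis class, and $|x|^2$ is integrable. Hence the empirical integrals of $1_S$, $x_i1_S$ and $x_ix_j1_S$ converge almost surely, uniformly in $S$ (van der Vaart and Wellner, 1996). The empirical version of (4.1) therefore converges uniformly over $P(S)\ge\delta$.

For $P(S)<\delta$, both versions of (4.1) lie between $0$ and $\sup_{P(S)<\delta}\int_S|x|^2dP+o(1)$. This supremum tends to zero with $\delta$. $\square$

## 5 Statistical applications

### 5.1 Selection and normality

Selecting units by a threshold on a linear score is often expected to reduce the variance of every other linear score. By Theorem 2, for atomless square integrable populations not carried by a line, this is true of all scores and thresholds exactly when the population is normal. The criterion can be turned into a test.

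**Corollary 2** *Let $0<\alpha<1$, and let $c_n$ be the $(1-\alpha)$-quantile of $\hat\Delta_n$ under the standard normal law on $\mathbb R^d$, $d\ge2$. The test that rejects when $\hat\Delta_n>c_n$ has level at most $\alpha$ under every nonsingular normal law. Its power tends to one against every atomless non-normal law with finite second moments and nonsingular covariance.*

**Proof** The level follows from affine invariance. By Theorems 2 and 6, $c_n\to0$, whereas $\hat\Delta_n\to\Delta(P)>0$ under the alternative. $\square$

### 5.2 Models for functional data

Proposition 1 covers many common models.

A diffusion $dX_t=b(t,X_t)\,dt+dW_t$, with $X_0=0$ and bounded measurable drift, has a square integrable density with respect to Wiener measure on $L^2[0,1]$, by Girsanov's theorem. A posterior distribution obtained from a bounded likelihood and an infinite-dimensional Gaussian, Laplace or uniform series prior has a bounded density with respect to a log-concave measure.

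In each of these models, Theorem 5 shows that a non-Gaussian law admits a convex selection rule that leaves the mean function unchanged and strictly increases the expectation of some convex loss. It also admits two such rules that are strictly negatively correlated. For a Gaussian law, neither can occur.
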